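# Multicritical Matrix Models at the Gaussian Fixed Point: Double scaling on a frozen background, and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the relational background field method of Lahoche and Ousmane Samary, the critical quartic matrix model becomes a massless free field of effective dimension $10/3$, and a scaling argument then gives the double-scaling exponent of pure gravity. We extend this mechanism and prove bounds on its reach.

For every $k\ge2$, the planar spectrum of Kazakov's $k$-th multicritical model is that of a massless free field on a unique, explicit frozen background of dimension $2+4/(2k-1)$. For these backgrounds and a $(k-1)$-parameter family of deformations, we prove that the spectral edge of the free field converges in law at the double-scaling scale $N^{-2/(2k+1)}$.

In the other direction, a Gaussian intermediate field cannot produce a dimension below three, so it reaches only $k=2$. A non-Gaussian even one-cut model has no such free-field description unless its quartic coupling is negative. Finally, the frozen background misses more than half of the continuum cylinder amplitude. For two short loops of equal length it gives exactly the fraction $2\sqrt3-3$ of the genus-zero value in pure gravity, and less for $k\ge3$.

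## 1. Introduction, motivation and earlier work

**General background.** Consider the Hermitian matrix model with weight $e^{-N\operatorname{Tr}V(M)}$, where $V(x)=\sum_l a_{2l}x^{2l}/2l$ is an even polynomial. By a *one-cut model* we mean a planar saddle point whose probability density and resolvent are

$$
\mu(x)=\frac{P(x^2)}{2\pi}\sqrt{b^2-x^2},\qquad \int\frac{\mu(x')\,dx'}{x-x'}=\frac{V'(x)-P(x^2)\sqrt{x^2-b^2}}{2}. \tag{1}
$$

Here $P$ is a polynomial, positive on $[0,b^2)$. Every density of this form determines $V'$, and $V$ need not be bounded below.

For $k\ge2$, the model is *$k$-critical* if $P$ vanishes to order $k-1$ at $b^2$. Kazakov's models [2] are those with $P(y)\propto(b^2-y)^{k-1}$. Their double-scaling limit magnifies the spectral edge by $N^{2/(2k+1)}$ and describes $(2,2k-1)$ matter coupled to gravity [3]. Pure gravity is the case $k=2$.

**The shift to the Gaussian fixed point.** Lahoche and Ousmane Samary [1] rewrite the quartic model with a Gaussian intermediate field $\sigma$. The action for $M$ becomes

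$$
N\operatorname{Tr}\Big(EM^2+\frac u4M^4\Big),\qquad E=\frac12+\beta\sigma,\qquad u=a_4+2\beta^2 .
$$

They freeze the spectrum of $E$ at its large $N$ value and use it as a momentum scale.

In their Section 3.3 they observe that $\beta=1/\sqrt{24}$ sends the critical point $a_4=-1/12$ to $u=0$. The background density then vanishes like $e^{2/3}$ at $e=0$, and the mass behaves like $\epsilon^{3/4}$, where $\epsilon=a_4+1/12$. Stopping the flow at the last eigenvalue gives the double-scaling variable $N\epsilon^{5/4}$.

We ask whether this is special to the quartic model, whether the scaling argument corresponds to a limit theorem, and how much of the continuum theory the frozen background retains.

**Results.**

1. Every one-cut model for which all zeros of $P$ lie in $[b^2,\infty)$ has the planar spectrum of a free field on a frozen background (Theorem 1). This includes all of Kazakov's models.
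2. Near Kazakov's models, within this class, the free field has a double-scaling limit with exponent $2/(2k+1)$ (Theorem 2). This is the main result.
3. The short-loop cylinder amplitude of that limit is at most $2\sqrt3-3\approx0.464$ times the genus-zero amplitude of the matrix model (Corollary 2).
4. For $k\ge3$, the background cannot come from a Gaussian intermediate field, and no positive decoupling of $M^2$ is exact at finite $N$ (Theorem 3).
5. A non-Gaussian one-cut model with $a_4\ge0$ has no background. This excludes $2p$-angulations for every $p\ge3$ (Theorem 4).

All our results concern the free field $u=0$. We make no claim about the interacting fixed point studied in [1].

**Related works.** The Gaussian measure below is that of Kontsevich [4]. Its eigenvalue density contains a Schur Pfaffian, as used by Borot and Wulkenhaar [5]. Its quartic deformation is studied in [6]. Prekrat and Tekel [7] solve the case of an equidistant background, and their free massless density agrees with formula (5) for a uniform $\rho$.

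At $u=0$, integrating out $M$ in the model of [1] gives the $O(1)$ model, where the exponent $2/3$ is classical [8]. Our construction exchanges the two coordinates of the spectral curve, as in $p$–$q$ duality [9]. What has to be proved is that the exchange produces a positive measure.

The closest antecedent of Theorem 2 is Johansson's work [10] on last-passage percolation with rates $i^h+j^h$. He found non-Airy determinantal edge kernels, built from canonical products like the one below. That model corresponds to a complex non-Hermitian Gaussian matrix [11], and its kernel does not apply to the Hermitian ensemble. We use instead difference operators and nested contours, a technique taken from Borodin and Corwin [12].

**Outline.** Section 2 constructs the backgrounds. Section 3 proves the double-scaling limit, and Section 4 the obstructions. Appendix A derives the exact finite $N$ formulas, and Appendix B controls the low eigenvalues of the background. The letters $c,C$ denote positive constants, independent of $N$, which may change from line to line.

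## 2. Frozen backgrounds and the large N limit

We first compute the spectrum of the free field on a given background, and then invert the relation.

### 2.1 The spectrum of the free field

**Definition.** A *background* is a probability measure $\rho$ on $(0,\infty)$ with bounded support and with $b^2:=\int 2e^{-1}\rho(de)<\infty$. Its *mass* is $m=2\inf\operatorname{supp}\rho$. A massless background has *dimension* $d$ if $\rho(0,e]\asymp e^{d/2}$ as $e\to0$.

Let $Q$ be the quantile function of $\rho$, and set

$$
\frac1{e_a}=N\int_{(a-1)/N}^{a/N}\frac{dw}{Q(w)},\qquad\text{so that}\qquad \frac1N\sum_{a=1}^N\frac2{e_a}=b^2 . \tag{2}
$$

The *free field on $\rho$* is the Hermitian matrix with weight $e^{-N\operatorname{Tr}EM^2}$, where $E=\operatorname{diag}(e_1,\dots,e_N)$. Its entries are centered Gaussian variables, independent up to symmetry, with

$$
\mathbb E|M_{aa'}|^2=\frac1{N(e_a+e_{a'})}.
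$$

Conjugating $E$ and $M$ by a common Haar unitary restores $U(N)$ invariance without changing either spectrum.

The following identity is proved in Appendix A.

**Lemma 1.** *Let $M$ have weight $e^{-\operatorname{Tr}\varepsilon M^2}$, where $\varepsilon$ is diagonal with entries $0<\varepsilon_1\le\dots\le\varepsilon_N$. For $t<\varepsilon_1$, $t\ne0$,*

$$
\mathbb E\operatorname{Tr}e^{tM^2}=\frac1{\pi t}\int_0^\infty\big(F_t(r)-1\big)\,dr,\qquad F_t(r)=\prod_{a=1}^N\frac{r^2+\varepsilon_a^2+t\varepsilon_a}{r^2+\varepsilon_a^2-t\varepsilon_a}. \tag{3}
$$

To a background we associate the function

$$
Y(s)=\int\frac{2e\,\rho(de)}{e^2+s}. \tag{4}
$$

It decreases from $b^2$ to $0$ on $(0,\infty)$. Let $S$ be its inverse.

**Proposition 1.** *The empirical spectral measure of the free field on $\rho$ converges weakly in probability to the density*

$$
\mu(x)=\frac{|x|}{\pi}\sqrt{S(x^2)},\qquad |x|<b. \tag{5}
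$$

*This density determines $\rho$.*

*Proof.* Apply (3) with $\varepsilon_a=Ne_a$ and $t<0$, and replace $r$ by $Nr$. The factors of $F_t$ become $(1+q_a)/(1-q_a)$, where

$$
q_a=\frac{te_a}{N(r^2+e_a^2)}<0 .
$$

Each factor lies in $[-1,1]$, so $|F_t-1|\le\min(2,C/r^2)$. For fixed $r>0$ the product tends to $e^{tY(r^2)}$. By dominated convergence,

$$
\frac1N\,\mathbb E\operatorname{Tr}e^{tM^2}\longrightarrow\frac1\pi\int_0^\infty dr\int_0^{Y(r^2)}e^{ty}\,dy=\frac1\pi\int_0^{b^2}e^{ty}\sqrt{S(y)}\,dy .
$$

The limiting measure has total mass

$$
\frac1\pi\int_0^{b^2}\sqrt{S(y)}\,dy=\frac1\pi\int_0^\infty Y(r^2)\,dr=\int\rho(de), \tag{6}
$$

which is one. Since $M$ and $-M$ have the same law, the mean spectral measure converges to (5).

Resampling one of the $N$ independent blocks $(M_{aa'})_{a'\ge a}$ is a perturbation of rank at most two. It changes the empirical distribution function by at most $2/N$. By the Efron–Stein inequality, that function has variance $O(1/N)$ at each point, which gives convergence in probability.

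Finally, $\mu$ determines $Y$, and $Y$ determines $\rho$ by Stieltjes inversion. ∎

We say that a one-cut model *has the background* $\rho$ if (1) and (5) agree. Equivalently, $Y$ is the inverse on $(0,b^2)$ of the rational function

$$
S(y)=\frac{P(y)^2\,(b^2-y)}{4y}. \tag{7}
$$

**Corollary 1.** *If a $k$-critical model has a background, that background is massless and has dimension*

$$
\boxed{d=2+\frac4{2k-1}.}
$$

*Proof.* Put $\nu=2k-1\ge3$. By (7), $S$ has a zero of order $\nu$ at $b^2$. Hence $Y(s)=b^2-Cs^{1/\nu}+\cdots$ is a convergent series in $s^{1/\nu}$ near $0$. Stieltjes inversion shows that, near zero, $\rho$ has the density

$$
\rho(e)=\frac1\pi\operatorname{Im}Y(-e^2-i0)\sim\frac C\pi\sin\Big(\frac\pi\nu\Big)\,e^{2/\nu}. \qquad ∎
$$

### 2.2 The multicritical backgrounds

**Theorem 1.** *Suppose that $P$ is non-constant and that all its zeros lie in $[b^2,\infty)$. Then the one-cut model (1) has a unique background. If $y_1$ is the smallest zero of $P$, its mass is*

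$$
m=\max_{b^2\le y\le y_1}P(y)\sqrt{1-b^2/y}. \tag{8}
$$

*Proof.* Write $S(y)=Ay^{-1}\prod_j(1-y/\eta_j)$. Here $A>0$, there are at least three factors, and $\min_j\eta_j=b^2$. Thus $S$ decreases from $\infty$ to $0$ on $(0,b^2)$. Let $Y$ be its inverse. We must show that $Y$ has the form (4).

On the upper half-plane $\mathbb H$, define a branch of $-\log S$ by

$$
H(y)=\log(y/A)-\sum_j\log(1-y/\eta_j).
$$

Then

$$
yH'(y)=1+\sum_j\frac{y}{\eta_j-y} \tag{9}
$$

has positive imaginary part. So $w\mapsto H(e^w)$ has derivative in $\mathbb H$ throughout the convex strip $\Sigma=\{0<\operatorname{Im}w<\pi\}$. Integrating along segments shows that $H$ is injective (the Noshiro–Warschawski argument).

We claim that $\Sigma\subset H(\mathbb H)$. The set $\Sigma\cap H(\mathbb H)$ is open. It is non-empty because $H$ is real with positive derivative on $(0,b^2)$.

To see that it is closed in $\Sigma$, suppose $H(y_n)\to w\in\Sigma$. The $y_n$ cannot accumulate at $0$, at an $\eta_j$ or at $\infty$, where $|\operatorname{Re}H|\to\infty$. They cannot accumulate at any other real point, where $\operatorname{Im}H$ tends to a multiple of $\pi$. So they accumulate in $\mathbb H$, and $w\in H(\mathbb H)$. The claim follows by connectedness.

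Consequently $s\mapsto H^{-1}(-\log s)$ maps the lower half-plane into $\mathbb H$. By injectivity it continues $Y$. After reflection, $Y$ is holomorphic off $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $\operatorname{Im}Y(s)\operatorname{Im}s\le0$. These properties characterize Stieltjes functions [13, Ch. 7], so

$$
Y(s)=\frac{A_0}{s}+A_1+\int_{(0,\infty)}\frac{\chi(d\lambda)}{\lambda+s}
$$

with $A_0,A_1\ge0$ and $\chi$ a positive measure.

We have $A_0=A_1=0$, because $Y(0^+)=b^2$ and $Y(\infty)=0$. Since $1/S$ has a simple zero at the origin, $Y$ is holomorphic at infinity, so $\chi$ has bounded support. Setting $\lambda=e^2$ gives (4) with a positive measure $\rho$. By (6), its total mass is $\int\mu=1$. Uniqueness follows from Proposition 1.

If $y_1=b^2$, then (8) follows from Corollary 1. Otherwise (9) increases from $-\infty$ to $+\infty$ on $(b^2,y_1)$. So $S$ has a single critical point $y_*$ there, which is a minimum. The function $Y$ extends real-analytically to $(S(y_*),\infty)$, and its derivative diverges at the left end. Hence $\inf\operatorname{supp}\chi=-S(y_*)$, which is (8). ∎

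**Example (Kazakov's models).** Let $\mu(x)=\mu(0)(1-x^2/b^2)^{\nu/2}$ with $\nu=2k-1$. The non-real values of $y=Y(-e^2-i0)$ lie on the curve $\operatorname{Im}H(y)=\pi$. On that curve, the triangle with vertices $0,1,y/b^2$ has angles $\pi-\nu\theta$, $\theta$ and $(\nu-1)\theta$, where $0<\theta<\pi/\nu$. The law of sines gives

$$
\boxed{\;e^2=\frac{\pi^2\mu(0)^2}{b^2}\,\frac{\sin^\nu(\nu\theta)}{\sin\theta\,\sin^{\nu-1}((\nu-1)\theta)},\qquad \rho(e)=\frac{b^2}{\pi}\,\frac{\sin\theta\,\sin(\nu\theta)}{\sin((\nu-1)\theta)}.\;}
$$

Up to a change of variable and a power weight, this is the known parametrization of the Fuss–Catalan laws [14]. The dimensions are $10/3,\ 14/5,\ 18/7,\dots$ and decrease to $2$.

**Remark 1.** For the critical quartic model, $S(y)=(8-y)^3/(576y)$. Put $\beta=1/\sqrt{24}$, $y=(g-z)/\beta$ and $e=\frac12+\beta z$. Then $S(y)=-e^2$ becomes the cubic equation for $g_\sigma(z)$ in [1, §3.3], so for $k=2$ we recover their background. Formula (8) gives $m\sim4\cdot3^{-1/4}\epsilon^{3/4}$. This also agrees with [1], where the mass is divided by $\beta$.

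## 3. Double scaling at the Gaussian fixed point

We now let the model approach Kazakov's $k$-th point as $N\to\infty$, and study the free field at the scale of individual eigenvalues.

### 3.1 The scaling limit

Fix $k\ge2$, $b>0$ and $\tau_1,\dots,\tau_{k-1}\ge0$. Put

$$
h=\frac{2k-1}{2k+1},\qquad \alpha=\frac1h-1=\frac2{2k-1},\qquad \delta_N=N^{h-1}=N^{-2/(2k+1)} .
$$

Let $\rho_N$ be the background of the one-cut model with

$$
P_N(y)=p_N\prod_{j=1}^{k-1}\big(b^2+\tau_j\delta_N-y\big), \tag{10}
$$

where $p_N$ normalizes the density. For $k=2$ this is, up to a rescaling of $M$, the quartic model with $N\epsilon^{5/4}$ tending to a constant.

**Theorem 2.** *Let $x_1,\dots,x_N$ be the eigenvalues of the free field $M$ on $\rho_N$, and put $\xi_i=(x_i^2-b^2)/\delta_N$.*

*(i) For each $a$, $N^he_a$ converges to a limit $\bar\varepsilon_a>0$. The point process $\{\xi_i\}$ converges in law, for the vague topology, to a point process $\Xi$. The loop observable $T(t)=\sum_{\xi\in\Xi}e^{t\xi}$ satisfies, for $0<t<\bar\varepsilon_1$,*

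$$
\mathbb E\,T(t)=\frac1{\pi t}\int_0^\infty\prod_{a\ge1}\left[\frac{r^2+\bar\varepsilon_a^2+t\bar\varepsilon_a}{r^2+\bar\varepsilon_a^2-t\bar\varepsilon_a}\,e^{-2t/\bar\varepsilon_a}\right]dr. \tag{11}
$$

*(ii) As $t\to0$, we have $\mathbb E\,T(t)\sim Ct^{-k-1/2}$ and*

$$
\operatorname{Var}T(t)\longrightarrow\frac{R_k}{2\pi},\qquad R_k=\int_{\mathbb R}\frac{\tanh\big(\pi v/(2k-1)\big)}{\sinh\pi v}\,dv. \tag{12}
$$

*(iii) $N^{2/(2k+1)}(\|M\|^2-b^2)$ converges in law to a finite, non-constant random variable.*

Set $\varepsilon_a=N^he_a$ and $L=\sum_a2/\varepsilon_a$. The matrix $\delta_N^{-1/2}M$ has the weight of Lemma 1, and $L=b^2/\delta_N$ by (2). So the $\xi_i$ are its squared eigenvalues minus $L$. We use only the following facts about the background, which are proved in Appendix B.

**Lemma 2.** *There are constants $c_0,C_0,\kappa>0$ such that:*

- *$c_0a^h\le\varepsilon_a\le C_0a^h$ for all $a\le N$;*
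- *$\varepsilon_a\to\bar\varepsilon_a$ as $N\to\infty$, for each $a$;*
- *$\bar\varepsilon_a\sim\kappa a^h$ as $a\to\infty$.*

### 3.2 Loop correlators and convergence

Write $T_N(t)=\sum_ie^{t\xi_i}$, and define

$$
\psi(z)=\sum_a\Big(\frac{2\varepsilon_a}{\varepsilon_a^2-z^2}-\frac2{\varepsilon_a}\Big),\qquad \Lambda(r)=\sum_{a:\,4\varepsilon_a\le r}\frac1{\varepsilon_a},
$$

$$
\mathcal K_t(z)=\frac{2z-t}{2t\sqrt{z(z-t)}}\,\exp\int_0^t\psi(z-x)\,dx .
$$

Fix $n\ge1$ and $t_0>0$ with $4nt_0\le\varepsilon_1$. For $1\le j\le n$, let $\Gamma_j$ be the clockwise boundary of the rectangle

$$
2jt_0\le\operatorname{Re}z\le5\varepsilon_N-2jt_0,\qquad |\operatorname{Im}z|\le5\varepsilon_N-2jt_0 .
$$

The next lemma holds for arbitrary positive $\varepsilon_1\le\dots\le\varepsilon_N$. It is proved in Appendix A.

**Lemma 3.** *For $t_1,\dots,t_n\in(0,t_0]$,*

$$
\mathbb E\prod_{j=1}^nT_N(t_j)=\oint_{\Gamma_1}\!\cdots\!\oint_{\Gamma_n}\ \prod_{l<j}\mathcal C_{jl}\ \prod_{j=1}^n\frac{\mathcal K_{t_j}(z_j)\,dz_j}{2\pi i}, \tag{13}
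$$

*where*

$$
\mathcal C_{jl}=\Big(1+\frac{t_jt_l}{(z_j-z_l-t_j)(z_j-z_l+t_l)}\Big)\Big(1+\frac{t_jt_l}{(z_j+z_l)(z_j+z_l-t_j-t_l)}\Big).
$$

*On these contours $|\mathcal C_{jl}|\le4$, and for $0<t\le t_0$,*

$$
|\mathcal K_t(z)|\le\frac2t\exp\Big(11n^2t_0^3\sum_a\varepsilon_a^{-3}-t\Lambda(|z|)\Big). \tag{14}
$$

*Proof of Theorem 2(i).*

**Step 1: the moments converge.** Take $t_0=c_0/4n$. By Lemma 2, $\sum_a\varepsilon_a^{-3}\le C$. Counting the indices $a\le(r/8C_0)^{1/h}$ gives

$$
\Lambda(r)\ge cr^\alpha-C\qquad\text{for }r\le8\varepsilon_N .
$$

Hence, on the contours and uniformly in $0<t\le t_0$,

$$
|t\mathcal K_t(z)|\le Ce^{-ct|z|^\alpha}. \tag{15}
$$

The three far sides of each rectangle have length $O(N^h)$, and there $|z|^\alpha\ge cN^{1-h}$. Their contribution to (13) tends to zero. On the left sides, $\psi$ converges locally uniformly to the series built from $(\bar\varepsilon_a)$. By dominated convergence, (13) tends to the same integral over the upward lines $\operatorname{Re}z_j=2jt_0$, with $\bar\varepsilon$ in place of $\varepsilon$.

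The left side of (13) is the Laplace transform of the $n$-th moment measure of $\{\xi_i\}$, and it converges on an open cube. By the continuity theorem, the moment measures converge vaguely, and the limit has the limiting Laplace transform. In particular, all moments of $\sum_i\varphi(\xi_i)$ converge for every continuous $\varphi$ of compact support.

**Step 2: the moments determine the limit.** Fix $x>0$ and let $\mathcal N=\#\{i:\xi_i>-x\}$. Take $N$ large enough that $L>x$.

For $1\le j<N/2$, delete the first $j$ rows and columns of $\delta_N^{-1/2}M$. The remaining matrix $M'$ has the weight of Lemma 1 for the sequence $(\varepsilon_a)_{a>j}$. If $\mathcal N>2j$, interlacing shows that $M'$ has a squared eigenvalue above $L-x$. Therefore

$$
\mathbb P(\mathcal N>2j)\le e^{t(x-L)}\,\mathbb E\operatorname{Tr}e^{tM'^2}.
$$

Apply Lemma 3 to $M'$ with $n=1$ and $t=t_0=\eta j^h$, where $\eta\le c_0/4$. Put $\ell_j=\sum_{a\le j}\varepsilon_a^{-1}$. Passing to $M'$ lowers $L$ by $2\ell_j$, and lowers $\Lambda$ by at most $\ell_j$. Moreover,

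$$
t\ell_j\ge\frac{\eta j}{C_0},\qquad t^3\sum_{a>j}\varepsilon_a^{-3}\le C\eta^3j .
$$

Since $t\ge\eta$, the integral of $e^{-t\Lambda(|z|)}$ over the contour is bounded uniformly in $j$ and $N$. So (14) gives

$$
\mathbb P(\mathcal N>2j)\le C_\eta\exp\Big(\eta xj^h-\frac{\eta j}{C_0}+C\eta^3j\Big),
$$

with $C$ independent of $\eta$.

Choose $\eta$ small. Since $h<1$, the variable $\mathcal N$ has an exponential tail, uniformly in $N$. The method of moments now shows that every $\sum_i\varphi(\xi_i)$ converges in law. This proves convergence to a point process $\Xi$. By uniform integrability, its moment measures are the limits found in Step 1.

**Step 3: formula (11).** Fix $0<t<\bar\varepsilon_1$. For large $N$, the numbers

$$
q_a=\frac{t\varepsilon_a}{r^2+\varepsilon_a^2}\le\frac t{\varepsilon_a}
$$

stay away from $1$. Thus $\log\frac{1+q_a}{1-q_a}\le2q_a+Cq_a^3$. The difference $2q_a-2t/\varepsilon_a$ is never positive, and it is at most $-t/\varepsilon_a$ when $\varepsilon_a\le r$. It follows that

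$$
e^{-tL}F_t(r)\le Ce^{-t\Lambda(r)} .
$$

This dominates the integrand of (3), multiplied by $e^{-tL}$, on $r\le4\varepsilon_N$.

For $r>4\varepsilon_N$, use $F_t-1\le F_t\log F_t$ and $\log F_t\le CN\varepsilon_N/r^2$. That range contributes $O(Ne^{-tL/2})$, which tends to zero because $L\ge cN^{1-h}$. So $\mathbb E\,T_N(t)$ tends to the right side of (11) on the whole interval $(0,\bar\varepsilon_1)$. As in Step 1, the limit is $\mathbb E\,T(t)$. ∎

### 3.3 Short loops

*Proof of Theorem 2(ii).* In this subsection $\psi$ and $\mathcal K_t$ are built from $(\bar\varepsilon_a)$, and $t_0=c_0/8$ is fixed.

In the strip $0\le\operatorname{Re}z\le\bar\varepsilon_1/2$ we have $|\bar\varepsilon_a^2-z^2|\ge\frac12(\bar\varepsilon_a^2+|z|^2)$. Since $\bar\varepsilon_a\sim\kappa a^h$, comparison of sums with integrals gives, in this strip,

$$
|\psi'(z)|\le C|z|^{\alpha-1},\qquad \psi(z)\sim-\kappa'|z|^\alpha\quad\text{as }|z|\to\infty, \tag{16}
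$$

where $\kappa'=\int_0^\infty2\,[\kappa a^h(1+\kappa^2a^{2h})]^{-1}da$.

Put $\lambda=t^{-1/\alpha}$. For $j=1,2$ define

$$
\phi_j(w)=t\,\mathcal K_t(2jt_0+i\lambda w),\qquad \hat\phi_j(s)=\frac1{2\pi}\int_{\mathbb R}\phi_j(w)e^{-isw}\,dw .
$$

By (15) and (16), $\phi_j\to e^{-\kappa'|w|^\alpha}$ in $L^1$ as $t\to0$. Hence $\hat\phi_j$ converges uniformly to a symmetric $\alpha$-stable density $p$. The limit of (13) with $n=1$ gives

$$
\mathbb E\,T(t)=\frac\lambda t\,\hat\phi_1(0)\sim p(0)\,t^{-k-1/2}.
$$

The variance is the limit of (13) with $n=2$ and with $\mathcal C_{21}-1$ in place of $\mathcal C_{21}$. Writing $z_\pm=z_2\pm z_1$, we have

$$
\frac{\mathcal C_{21}-1}{t^2}=\frac1{z_-^2-t^2}+\frac1{(z_+-t)^2-t^2}+O\Big(\frac{t^2}{|z_-|^2|z_+|^2}\Big).
$$

The last term contributes $O(t^2)$, because $t\mathcal K_t$ is bounded. In the other two, insert

$$
\frac1{z^2-t^2}=\int_0^\infty\frac{\sinh tx}{t}\,e^{-zx}\,dx\qquad(\operatorname{Re}z>t)
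$$

and set $x=s/\lambda$. This gives

$$
\operatorname{Var}T(t)=\int_0^\infty\hat\phi_2(s)\big[w_-(s)\hat\phi_1(-s)+w_+(s)\hat\phi_1(s)\big]ds+O(t^2), \tag{17}
$$

where

$$
w_-(s)=\frac\lambda t\sinh\Big(\frac{ts}\lambda\Big)e^{-2t_0s/\lambda},\qquad w_+(s)=\frac\lambda t\sinh\Big(\frac{ts}\lambda\Big)e^{-(6t_0-t)s/\lambda}.
$$

Both weights lie in $[0,s]$ and tend to $s$.

It remains to control large $s$. The logarithmic derivative of $\mathcal K_t$ is

$$
\psi(z)-\psi(z-t)+O(t^2|z|^{-3})=O(t|z|^{\alpha-1}).
$$

Since $\alpha<1$, it follows that $|\phi_j'(w)|\le C|w|^{\alpha-1}e^{-c|w|^\alpha}$. Thus $\phi_j'$ is bounded in $L^q$ for some $q\in(1,2)$, uniformly in $t$.

By the Hausdorff–Young inequality, $s\hat\phi_j(s)$ is bounded in $L^{q'}$, where $q'$ is the conjugate exponent. By Hölder's inequality, the range $s>R$ contributes $O(R^{-2/q'})$ to (17), uniformly in $t$. Therefore

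$$
\operatorname{Var}T(t)\longrightarrow2\int_0^\infty s\,p(s)^2\,ds .
$$

This integral is unchanged by dilating $p$, so we may take $\kappa'=1$. The moments of the symmetric stable law are [15]

$$
2\int_0^\infty s^{i\omega}p(s)\,ds=\frac{\Gamma(1-i\omega/\alpha)}{\Gamma(1-i\omega)\cosh(\pi\omega/2)} .
$$

Plancherel's formula for the Mellin transform, together with $|\Gamma(1+ix)|^2=\pi x/\sinh\pi x$, gives

$$
2\int_0^\infty s\,p(s)^2\,ds=\frac1{2\pi}\int_{\mathbb R}\frac{\tanh(\pi\omega/2)}{\alpha\sinh(\pi\omega/\alpha)}\,d\omega=\frac{R_k}{2\pi}. \qquad ∎
$$

### 3.4 The largest eigenvalue

*Proof of Theorem 2(iii).* By Chebyshev's inequality and (ii),

$$
\mathbb P(\Xi\text{ is empty})\le\frac{\operatorname{Var}T(t)}{(\mathbb E\,T(t))^2}\longrightarrow0\qquad(t\to0).
$$

So $\Xi$ is almost surely non-empty. For a fixed small $t$, Markov's inequality gives $\mathbb P(\max_i\xi_i>x)\le Ce^{-tx}$, uniformly in $N$. Together with (i), these two facts show that $\max_i\xi_i$ converges in law to the largest point of $\Xi$, which is finite.

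Suppose that this point were almost surely at most a constant $K$. Then $T(t)\le e^{(t-t')K}T(t')$ for $t>t'$, so $\mathbb E\,T(t)$ would stay bounded as $t\uparrow\bar\varepsilon_1$. But at $t=\bar\varepsilon_1$ the integrand of (11) is at least $c/r^2$ near $r=0$. By Fatou's lemma, (11) diverges, a contradiction. ∎

## 4. Limits of the Gaussian description

The free field reproduces the planar spectrum and the double-scaling exponent. We now show what it cannot reproduce, and which models it cannot reach.

### 4.1 The cylinder amplitude

In a one-cut model, the genus-zero connected two-point function depends only on $b$ [16]. If $f(b\cos\theta)=\sum_jf_j\cos j\theta$, the genus-zero variance of $\operatorname{Tr}f(M)$ is $\frac14\sum_jjf_j^2$.

Take $f(x)=e^{t(x^2-b^2)/\delta_N}$, the observable of Theorem 2, and put $X=tb^2/2\delta_N$. The odd coefficients vanish, and $f_{2j}=2e^{-X}I_j(X)$ for $j\ge1$, where $I_j$ is the modified Bessel function. By the relation $2jI_j=X(I_{j-1}-I_{j+1})$, the sum telescopes to

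$$
Xe^{-2X}I_0(X)I_1(X)\longrightarrow\frac1{2\pi}\qquad(N\to\infty).
$$

Thus $1/2\pi$ is the continuum cylinder amplitude of the matrix model for two loops of equal length. We compare it with the free field as $t\to0$, the regime in which the genus expansion is led by genus zero.

**Corollary 2.** *For every $k\ge2$ and all $\tau_j\ge0$,*

$$
\boxed{\ \lim_{t\to0}\frac{\operatorname{Var}T(t)}{1/2\pi}=R_k\le2\sqrt3-3<\frac12,\ }
$$

*with $R_k=2\sqrt3-3$ exactly when $k=2$.*

*Proof.* By (12), $R_k$ decreases strictly with $k$. The substitution $w=\sinh(\pi v/3)$ gives

$$
R_2=\frac3\pi\int_{\mathbb R}\frac{dw}{(1+w^2)(3+4w^2)}=2\sqrt3-3. \qquad ∎
$$

**Remark 2.** The background is unique, and the proof of (12) applies to any sequence with the properties in Lemma 2. So neither moving finitely many low eigenvalues at their own scale nor adding a mass of order $N^{-h}$ changes $R_k$.

A deficit is already visible before double scaling. By (2),

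$$
\operatorname{Var}\operatorname{Tr}M^2=\frac2{N^2}\sum_{a,a'}\frac1{(e_a+e_{a'})^2}\le\frac2{N^2}\sum_{a,a'}\frac1{4e_ae_{a'}}=\frac{b^4}8 .
$$

The right side is the genus-zero value in the matrix model. The inequality remains strict in the limit unless $\rho$ is a point mass.

### 4.2 A lower bound on the dimension

In [1], $E=\frac12-\beta^2M^2+\beta A$, where $A$ is semicircular and free from $M$. So the law of $E$ is a free convolution with a semicircle. This remains true for any potential with compact limiting spectrum, and with any polynomial of $M$ in place of $M^2$. Our backgrounds for $k\ge3$ were instead prescribed directly. The next theorem shows why.

**Theorem 3.**

*(i) Let $\rho$ be the free convolution of a compactly supported law $\nu$ with a semicircle of variance $\beta^2>0$, and let $e_-=\inf\operatorname{supp}\rho$. Then $\rho[e_-,e_-+r]\le Cr^{3/2}$. In particular, $\rho$ is not the background of any $k$-critical model with $k\ge3$.*

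*(ii) Let $V$ be an even polynomial. Suppose that, for some $N$ and some positive measure $\Pi$ on Hermitian matrices,*

$$
e^{-N\operatorname{Tr}V(M)}=\int e^{-N\operatorname{Tr}EM^2}\,\Pi(dE)
$$

*for all $M$ near $0$. Then $\deg V\le4$.*

*Proof.* (i) We use the subordination relation, as in Biane [17]. Let $G$ and $G_\nu$ be the Stieltjes transforms of $\rho$ and $\nu$. Then $G=G_\nu\circ\omega$ on $\mathbb H$, where $\omega(z)=z-\beta^2G(z)$.

The function $\omega$ has positive derivative on $(-\infty,e_-)$ and maps it onto an interval $(-\infty,\omega_-)$. On that interval $G_\nu=G\circ\omega^{-1}$ is real and analytic. So $\nu$ has no mass there, and $\omega_-$ is finite.

The inverse of $\omega$ is $Z(w)=w+\beta^2G_\nu(w)$. On $(\omega_--1,\omega_-)$ it satisfies

$$
Z'(w)>0,\qquad Z''(w)=2\beta^2\int\frac{\nu(dx)}{(w-x)^3}\le-c .
$$

Integrating twice gives $e_--Z(w)\ge\frac c2(\omega_--w)^2$. Hence, for small $r$,

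$$
C\sqrt r\ \ge\ \omega_--\omega(e_--r)\ \ge\ \beta^2\int\frac{r\,\rho(de)}{(e-e_-)(e-e_-+r)}\ \ge\ \frac{\beta^2}{2r}\,\rho[e_-,e_-+r].
$$

This forces $d\ge3$. For $k\ge3$, Corollary 1 requires $d\le14/5$.

(ii) Take $M=\operatorname{diag}(\sqrt y,0,\dots,0)$. For small $y\ge0$, the Laplace transform of $NE_{11}$ under $\Pi$ is a constant times $e^{-NV(\sqrt y)}$. Tilt $\Pi$ at an interior value of $y$ and normalize. We obtain a random variable whose moment generating function near zero is the exponential of a polynomial of degree $\frac12\deg V$. The same then holds for its characteristic function. By Marcinkiewicz's theorem [18], such a polynomial has degree at most two. ∎

### 4.3 Models without a background

**Theorem 4.** *Suppose that a one-cut model with non-quadratic $V$ has a background, and put $W(y)=V(\sqrt y)$. Then $W''<0$ on $[0,b^2)$. In particular, $a_4=2W''(0)<0$.*

*Proof.* Let $g(y)=\int\mu(x)(y-x^2)^{-1}dx$. By (1) and (7), $(W'-g)^2=-S$ off $[0,b^2]$.

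The function $y(z)=Y(-z^2)$ maps the open first quadrant into $\mathbb H$. By analytic continuation, $S(y(z))=-z^2$. Hence

$$
W'(y(z))=z+g(y(z)). \tag{18}
$$

The sign of $z$ is fixed by letting $z$ approach the imaginary axis, where $y(z)$ becomes real, and using $\operatorname{Im}g<0$ on $\mathbb H$.

The function $y(z)$ is bounded. Indeed, it tends to $0$ as $z\to\infty$, while $|S(y)|\to\infty$ as $y\to\infty$ because $P$ is non-constant.

So $U(z)=\operatorname{Im}W'(y(z))$ is a bounded harmonic function on the quadrant. It vanishes on the positive imaginary axis. By (18), $U(z)<\operatorname{Im}z$, so $\limsup U\le0$ on the real axis. The maximum principle gives $U\le0$.

The function $Y$ is locally conformal at each $s\in(0,\infty]$, and its values at these points cover $[0,b^2)$. Therefore the image of the quadrant contains every point of $\mathbb H$ close enough to a given $y_0\in[0,b^2)$. At all those points, $\operatorname{Im}W'\le0$.

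Write $W'(y)-W'(y_0)\sim A(y-y_0)^n$ with $A$ real and non-zero. The sign condition forces $n=1$ and $A<0$. ∎

**Example.** The potential $V(x)=x^2/2+a_{2p}x^{2p}/2p$, with $a_{2p}\ne0$, generates $2p$-angulations. For $p\ge3$ it has $a_4=0$, so it has no background. This holds even at its pure-gravity point. The existence of a background is therefore not a property of the universality class.

## 5. Conclusion and outlook

The shift to the Gaussian fixed point extends to every Kazakov model, provided that the background is prescribed directly. The scaling argument of [1] then becomes a limit theorem with the correct exponent. Among these models, a Gaussian intermediate field reaches pure gravity alone. Even there, freezing the background loses the fraction $4-2\sqrt3$ of the short-loop cylinder amplitude.

Two questions remain open.

1. **Fluctuating backgrounds.** Corollary 2 measures what the fluctuations of the background would have to supply. For $k\ge3$, we do not know whether a positive law for $E$ can reproduce the full genus expansion asymptotically. Theorem 3 excludes only Gaussian intermediate fields and exact identities.

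2. **A criterion on the couplings.** Theorem 1 gives a sufficient condition for a background to exist, and Theorem 4 a necessary one. We have not found an explicit condition on $V$ that is both.

## Appendix A. Exact formulas at finite N

By continuity we may assume that the $\varepsilon_a$ are generic. Let $\Delta$ denote the Vandermonde determinant. The Harish-Chandra–Itzykson–Zuber formula shows, as in [4, 5], that the eigenvalues of $M$ have density proportional to

$$
\det\big(e^{-\varepsilon_ax_i^2}\big)\,\frac{\Delta(x)^2}{\Delta(x^2)} .
$$

Up to a factor depending only on $N$, the integral of this expression is $\Delta(\varepsilon)$ times the Gaussian partition function, that is,

$$
\mathcal Z(\varepsilon)=\prod_a\varepsilon_a^{-1/2}\prod_{a<a'}\frac{\varepsilon_a-\varepsilon_{a'}}{\varepsilon_a+\varepsilon_{a'}} .
$$

Let $D_t$ be the sum over $a$ of the shift operators $\varepsilon_a\mapsto\varepsilon_a-t$. It multiplies the determinant by $\sum_ie^{tx_i^2}$. So, as long as all shifted entries stay positive,

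$$
\mathbb E\prod_j\operatorname{Tr}e^{t_jM^2}=\mathcal Z^{-1}D_{t_n}\cdots D_{t_1}\mathcal Z . \tag{19}
$$

For one operator, $\mathcal Z^{-1}D_t\mathcal Z=\sum_aA_a$, where

$$
A_a=\sqrt{\frac{\varepsilon_a}{\varepsilon_a-t}}\ B_a,\qquad B_a=\prod_{a'\ne a}\frac{(\varepsilon_a-t-\varepsilon_{a'})(\varepsilon_a+\varepsilon_{a'})}{(\varepsilon_a-t+\varepsilon_{a'})(\varepsilon_a-\varepsilon_{a'})} .
$$

*Proof of Lemma 1.* Expanding in partial fractions in $r^2$ gives

$$
F_t(r)-1=\sum_a\frac{2t\varepsilon_aB_a}{r^2+\varepsilon_a(\varepsilon_a-t)} .
$$

The integral of the $a$-th term over $r>0$ is $\pi tA_a$. ∎

*Proof of Lemma 3.* Put

$$
f_{t,z}(x)=\frac{(x+z)(x-z+t)}{(x-z)(x+z-t)},\qquad \mathcal K_t^0(z)=\frac{2z-t}{2t\sqrt{z(z-t)}}\prod_af_{t,z}(\varepsilon_a).
$$

Then $\mathcal K_t=e^{-tL}\mathcal K_t^0$. In $\operatorname{Re}z>t$, the only poles of $\mathcal K_t^0$ are the $\varepsilon_a$, with residues $-A_a$. Consequently

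$$
D_t\Big(\mathcal Z\prod_af(\varepsilon_a)\Big)=\mathcal Z\prod_af(\varepsilon_a)\oint\mathcal K_t^0(z)\,\frac{f(z-t)}{f(z)}\,\frac{dz}{2\pi i}. \tag{20}
$$

Here the contour lies in $\operatorname{Re}z>t$ and surrounds the $\varepsilon_a$ clockwise, and $f(z-t)/f(z)$ must be holomorphic on and inside it.

Apply (20) successively. At step $j$, use the contour $\Gamma_j$ and $f=\prod_{l<j}f_{t_l,z_l}$. Direct multiplication gives

$$
\frac{f(z_j-t_j)}{f(z_j)}=\prod_{l<j}\mathcal C_{jl}.
$$

The poles of this product lie within $t_0$ of an earlier contour, or in $\operatorname{Re}z_j\le0$. They are therefore outside $\Gamma_j$. A point inside $\Gamma_j$, shifted by $t_j$, stays inside $\Gamma_{j-1}$, so the formula from the previous step applies to the shifted entries. Using (19) and multiplying by $e^{-L\sum_jt_j}$ proves (13).

On the contours, $|z_j-z_l|\ge2t_0$ and $\operatorname{Re}(z_j+z_l)\ge6t_0$ for $j\ne l$. Each factor of $\mathcal C_{jl}$ thus has modulus at most $2$.

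For (14), note that $|z|\ge2t$, so the prefactor of $\mathcal K_t$ has modulus at most $2/t$. Let $w=z-x$ with $0\le x\le t$, and consider the $a$-th term of $\psi(w)$.

- If $4\varepsilon_a\le|z|$, then $|w|\ge2\varepsilon_a$. The real part of the term is at most $\frac2{3\varepsilon_a}-\frac2{\varepsilon_a}\le-\frac1{\varepsilon_a}$.

- Otherwise $z$ is on the left side of its rectangle, so $x'=\operatorname{Re}w$ satisfies $0<x'\le2nt_0\le\varepsilon_a/2$. The real part is at most

$$
\frac1{\varepsilon_a-x'}+\frac1{\varepsilon_a+x'}-\frac2{\varepsilon_a}\le\frac{8x'^2}{3\varepsilon_a^3}\le\frac{11n^2t_0^2}{\varepsilon_a^3}.
$$

Summing over $a$ and integrating over $x$ gives (14). ∎

## Appendix B. Complement to Section 3.1

*Proof of Lemma 2.* Let $\hat\rho_N$ be $N$ times the image of $\rho_N$ under $e\mapsto N^he$. Put $n_N(r)=\hat\rho_N(0,r]$, and let $Q_N$ be the generalized inverse of $n_N$. By (2),

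$$
\frac1{\varepsilon_a}=\int_{a-1}^a\frac{dw}{Q_N(w)} .
$$

**The rescaled spectral curve.** Let $Y_N$ and $S_N$ be the functions (4) and (7) for $\rho_N$. Define

$$
v_N(r)=\frac{b^2-Y_N(N^{-2h}r^2)}{\delta_N}=\int\frac{2r^2\,\hat\rho_N(dx)}{x(x^2+r^2)}. \tag{21}
$$

Since $\delta_N^{2k-1}=N^{-2h}$, equations (7) and (10) give

$$
r^2=\frac{p_N^2\,v_N\prod_j(v_N+\tau_j)^2}{4(b^2-\delta_Nv_N)}, \tag{22}
$$

and $p_N$ has a positive limit. So $v_N$ converges pointwise to a function $v$, with $v(r)\sim Cr^\alpha$ as $r\to\infty$.

Equation (22) also gives

$$
v_N(r)\le Cr^\alpha\quad(r>0),\qquad v_N(r)\ge cr^\alpha\quad(1\le r\le N^h). \tag{23}
$$

For the lower bound there are two cases. If $\delta_Nv_N\ge b^2/2$, use $r^\alpha\le1/\delta_N$. Otherwise (22) gives $r^2\le Cv_N(1+v_N)^{2k-2}$.

**Two-sided bounds.** The integrand of (21) is at least $1/r$ for $x\le r$. Therefore

$$
n_N(r)\le rv_N(r)\le Cr^{1/h},\qquad\text{and so}\qquad Q_N(w)\ge cw^h .
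$$

By summing this estimate over dyadic intervals, the ranges $x<\eta r$ and $x>r/\eta$ together contribute at most

$$
C(\eta^\alpha+\eta^{2-\alpha})\,r^\alpha \tag{24}
$$

to (21). The remaining range contributes at most $2n_N(r/\eta)/(\eta r)$.

Fix $\eta$ small. Then (23) gives $n_N(r/\eta)\ge cr^{1/h}$ for $1\le r\le N^h$. Hence $Q_N(w)\le Cw^h$ for $1\le w\le cN$.

The same bound holds for $cN\le w\le N$, because the supports of the $\rho_N$ are uniformly bounded. Indeed, $1/S_N$ converges uniformly near $0$ to a function with a simple zero there, so the $Y_N$ are holomorphic in a common neighborhood of infinity. The two bounds on $Q_N$ give $c_0a^h\le\varepsilon_a\le C_0a^h$.

**Convergence.** By (23) and (24) with $r=1$, the measures $\hat\rho_N(dx)/[x(x^2+1)]$ are bounded and tight on $(0,\infty)$. Every limit point $\hat\rho$ of $\hat\rho_N$ has transform (21) equal to $v$, and this determines $\hat\rho$ by Stieltjes inversion.

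Thus $Q_N$ converges almost everywhere. Since $1/Q_N(w)\le Cw^{-h}$ with $h<1$, dominated convergence gives $\varepsilon_a\to\bar\varepsilon_a$.

Finally, apply the same compactness argument to the dilations $R^{-1/h}\hat\rho(R\,\cdot)$ as $R\to\infty$. Their transforms $R^{-\alpha}v(Rr)$ tend to $Cr^\alpha$, which is the transform of a multiple of $x^\alpha dx$. Hence $\hat\rho(0,r]\sim Cr^{1/h}$, and $\bar\varepsilon_a\sim\kappa a^h$. ∎
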